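\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cp}{C_f^{\otimes}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bcfw}{\textsc{Bcfw}\xspace}
\newcommand{\algo}{\textsc{Ap-Bcfw}\xspace}

\title{Optimal Rates for Parallel and Asynchronous\\ Block-Coordinate Frank-Wolfe Algorithms}
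\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much block-coordinate Frank-Wolfe gains from parallel workers and how much it loses to delays. Consider a convex problem with $n$ blocks, product curvature $\Cp$ and global curvature $C_f$. We show that the algorithm of Wang et al.~\cite{wang}, with mini-batch size $\tau$, expected delay $\kappa$ and a shifted step size, has error $O((n\Cp+\tau(1+\kappa)C_f)/N)$ after $N$ block updates, plus an initialization term that decays as $1/N^2$. The delay, which multiplies the earlier bound, is therefore only an additive cost. Even without delays, the earlier bound can exceed ours by a factor of order $\sqrt n$. The analysis is affine invariant and assumes only finite curvature. A matching lower bound holds for all randomized algorithms that use block linear oracles. More generally, we find the minimax error, up to an absolute constant and after a burn-in, for every fixed pattern of delays.
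\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) method~\cite{fw,jaggi} minimizes a smooth convex function while accessing the feasible set only through linear minimization. In structural SVMs, the group fused lasso and other applications, this set is a product, and the problem reads
\begin{equation}\label{eq:problem}
\min_{x\in\cM} f(x),\qquad \cM=\cM_1\times\dots\times\cM_n,
\end{equation}
with each $\cM_i$ compact and convex. The linear subproblem then splits into the block oracles
\begin{equation}\label{eq:oracle}
s(x)_{(i)}\in\operatorname*{argmin}_{z\in\cM_i}\ \ip{\nabla_{(i)}f(x)}{z},\qquad 1\le i\le n.
\end{equation}
Block-Coordinate Frank-Wolfe (\bcfw)~\cite{bcfw} calls one random block oracle per step.

Wang, Sadhanala, Dai, Neiswanger, Sra and Xing~\cite{wang} introduced an asynchronous parallel version, \algo, which updates $\tau$ blocks per iteration using answers that may be out of date. Their main theorem states that
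\begin{equation}\label{eq:old}
\E f(x^k)-f^*\le\frac{2n\,\big(nC_f^\tau(1+\delta)+f(x^0)-f^*\big)}{\tau^2k+2n}.
\end{equation}
Here $C_f^\tau$ is the average curvature of a set of $\tau$ blocks, and $\delta$ is an oracle error. They account for an expected delay $\kappa$ through $\delta$, which they estimate as $O(\kappa\sqrt\tau)$, or as $\tilde O(\sqrt{\kappa\tau})$ when the delays are bounded. With these estimates, the guarantee per oracle call deteriorates as soon as the delay grows, even when the blocks do not interact. We show that this loss can be removed, and we identify the loss that cannot.

\textbf{Contributions.}
\begin{itemize}
\item A primal and primal-dual rate for \algo in which the factor $(1+\delta)n^2C_f^\tau/\tau^2$ of~\eqref{eq:old} is replaced, up to an absolute constant, by
\[
\min\Big\{\frac{n^2}{\tau^2}C_f^\tau,\ \frac n\tau\Cp+C_f\Big\}+\kappa C_f .
\]
Delays may be unbounded, and the step sizes depend on neither the delays nor the curvature (Theorems~\ref{thm:primal} and~\ref{thm:gap}).
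\item A matching lower bound for all randomized algorithms, with no restriction on their queries. It follows from a determination of the minimax error on every fixed schedule of delays (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:tight}).
\item A variant for $T$ workers whose delays may depend on the blocks and the iterates. It loses only a factor $\ln(eT)$, and only in the additive term (Corollary~\ref{cor:adv}).
\end{itemize}

\textbf{Block-coordinate Frank-Wolfe.}
Zhang et al.~\cite{zhang} observed that the step sizes of~\cite{wang} can exceed one. They repaired them by a shift and obtained an initialization term of order $1/k^2$. We use step sizes of the same form. Their leading term is still $2n^2C_f^\tau/(\tau^2k)$. Braun et al.~\cite{braun} treat deterministic choices of blocks. Neither paper allows stale answers. To our knowledge, the leading term of~\eqref{eq:old} has remained the best general guarantee for random mini-batches with delays.

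\textbf{Mini-batching.}
For quadratic models, the split of the mini-batch curvature into a diagonal part and a global part is familiar from coordinate methods~\cite{rt,takac}. Theorem~\ref{thm:batch} gives such a split for every convex function of finite curvature. Its proof views a mini-batch step as a random rounding of a full FW step. Bonnans et al.~\cite{bonnans} use a related rounding for aggregative problems.

\textbf{Asynchronous algorithms.}
Additive dependence on the delay is known for stochastic gradient descent~\cite{arjevani,koloskova}, through arguments that use a Euclidean Lipschitz gradient. Our upper bound for general schedules borrows the idea of collecting a batch of fresh answers from Tyurin and Richt\'arik~\cite{rennala}. Tyurin~\cite{tyurin} proved this idea optimal for stochastic gradients under general computation dynamics. Our schedules are a special case of the oracle graphs of~\cite{woodworth}.

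\textbf{Lower bounds.}
The sequential $\Omega(1/k)$ bound for linear oracles rests on sparsity~\cite{jaggi,lan}. Pokutta~\cite{pokutta} treats unrestricted randomized sequential methods on strongly convex sets. We combine sparsity with the hidden chain that Nemirovski~\cite{nemirovski} used against parallel subgradient methods (see also~\cite{dg}). We shield the chain with a ball, in the spirit of the wall function of~\cite{bubeck}. The parallel acceleration of FW in~\cite{dubois} has dimension-dependent constants, so it is consistent with our high-dimensional bound.

\textbf{Notation.}
Throughout, $f$ is convex on $\cM$ and differentiable on a neighborhood of it, and ties in~\eqref{eq:oracle} are broken by a fixed rule. Block $i$ of $x$ is $x_{(i)}$. The vector $x_{[S]}$ agrees with $x$ on the blocks in $S\subseteq[n]$ and is zero elsewhere. We write
\[
D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x},\qquad g(x)=\ip{\nabla f(x)}{x-s(x)} .
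\]
By convexity, the duality gap satisfies $g(x)\ge f(x)-f^*$. Finally, $h_k=\E f(x^k)-f^*$ and $g_k=\E g(x^k)$.

\section{Algorithm}
Algorithm~\ref{alg} is \algo~\cite{wang} with the step sizes
\begin{equation}\label{eq:steps}
\gamma_k=\frac n\tau\,\eta_k,\qquad \eta_k=\frac{2}{k+k_0},\qquad k_0=\frac{2\beta n}{\tau},
\end{equation}
where $\beta\ge1$. Since $\gamma_k\le1/\beta$, all iterates are feasible.

\begin{algorithm}[t]
\caption{\algo with shifted step sizes}\label{alg}
\begin{algorithmic}
\STATE \textsc{Server.} \textbf{Input:} $x^0\in\cM$, mini-batch size $\tau\in[n]$, shift $\beta\ge1$.
\FOR{$k=0,1,2,\dots$}
\STATE 1. Collect answers $s^k_{(i)}$ for a set $S_k$ of $\tau$ distinct blocks.
\STATE 2. Publish $x^{k+1}=x^k+\gamma_k(s^k-x^k)_{[S_k]}$, with $\gamma_k$ from~\eqref{eq:steps}.
\ENDFOR
\STATE \textsc{Each worker}, repeatedly:
\STATE a. Draw $i\in[n]$ uniformly and read the latest available iterate $\tilde x$.
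\STATE b. Send $i$ and $s(\tilde x)_{(i)}$ to the server.
\end{algorithmic}
\end{algorithm}

To model asynchrony, we give each block $i$ a delay $\varkappa_{k,i}\in\{0,\dots,k\}$ at iteration $k$ and set $s^k_{(i)}=s(x^{k-\varkappa_{k,i}})_{(i)}$. Only the blocks in $S_k$ are actually computed.

\begin{assumption}\label{ass}
The set $S_k$ is a uniform $\tau$-subset of $[n]$. The set $S_k$, the vector $(\varkappa_{k,i})_{i\in[n]}$ and the history before iteration $k$ are mutually independent. The variables $\varkappa_{k,1},\dots,\varkappa_{k,n}$ have a common law, whose mean is denoted $\kappa_k$.
\end{assumption}

This covers the i.i.d.\ delay model of~\cite{wang}. Their rule of discarding delays above $k/2$ is allowed but not needed. It also covers every deterministic sequence of delays, one per iteration.

We address three questions.
\begin{itemize}
\item How large can a mini-batch be before oracle calls are wasted?
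\item What does a stale answer cost?
\item Could a different algorithm do better?
\end{itemize}
Section~\ref{sec:main} states the rate. Sections~\ref{sec:batch} and~\ref{sec:delay} give the two estimates behind it, which answer the first two questions. Section~\ref{sec:opt} answers the third. Proofs are in the appendices.

\subsection{Main convergence results}\label{sec:main}
The \textbf{set curvature}~\cite{wang} of $S\subseteq[n]$ is
\[
C_f^{(S)}=\sup_{x,s\in\cM,\ \gamma\in(0,1]}\frac{2}{\gamma^2}\,D_f\big(x+\gamma(s-x)_{[S]},\,x\big).
\]
The global curvature is $C_f=C_f^{([n])}$, which we assume finite. The product curvature is $\Cp=\sum_iC_f^{(\{i\})}$, and $C_f^\tau$ is the mean of $C_f^{(S)}$ over all sets of size $\tau$. Put
\[
\Gamma_\tau=\min\Big\{\frac{n^2}{\tau^2}C_f^\tau,\ \frac n\tau\Cp+C_f\Big\},\qquad
\Lambda(\kappa)=\Big(\sqrt{\Gamma_\tau}+13\sqrt{\kappa C_f}\Big)^2 .
\]

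\begin{theorem}[Primal convergence]\label{thm:primal}
Let Assumption~\ref{ass} hold. Take $\beta=4\ln(en)$, or $\beta=1$ if there are no delays. For every $K\ge1$, with $\kappa=\frac1K\sum_{k<K}\kappa_k$, Algorithm~\ref{alg} satisfies
\[
\E f(x^K)-f^*\le\frac{2\Lambda(\kappa)}{K+k_0}+\Big(\frac{k_0}{K+k_0}\Big)^2h_0 .
\]
\end{theorem}

\begin{theorem}[Primal-dual convergence]\label{thm:gap}
In the same setting, let $\kappa$ be an upper bound on all the $\kappa_k$. For every integer $K\ge k_0$,
\[
\min_{K\le k<2K}\E g(x^k)\le\frac{6\Lambda(\kappa)}{K+k_0}+\frac32\Big(\frac{k_0}{K+k_0}\Big)^2h_0 .
\]
\end{theorem}

\textbf{Speedup:}
After $N=\tau K$ block updates, Theorem~\ref{thm:primal} gives
\[
\E f(x^K)-f^*=O\Big(\frac{n\Cp+\tau(1+\kappa)C_f}{N}+\frac{\beta^2n^2h_0}{N^2}\Big).
\]
The term $n\Cp/N$ is the rate of sequential \bcfw. The leading term thus has linear speedup as long as $\tau(1+\kappa)=O(n\Cp/C_f)$. When $\tau(1+\kappa)=o(n\Cp/C_f)$, even the sequential leading constant $2$ is preserved.

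\textbf{Relation with the earlier bound:}
Without delays, our leading coefficient $2\Gamma_\tau$ is at most that of~\cite{wang,zhang}, and Example~\ref{ex:svm} shows that it can be smaller by a factor of order $\sqrt n$. With delays, $\Lambda(\kappa)$ is at most an absolute constant times the coefficient $(1+\delta)n^2C_f^\tau/\tau^2$ that~\cite{wang} obtain for expected delay $\kappa$ (Appendix~\ref{app:compare}).

\textbf{Dependence on initialization:}
The initial error, and with it the factor $\ln(en)$, appears only in the $1/K^2$ term.

\begin{remark}[Approximate oracles]\label{rem:approx}
Suppose that at iteration $k$ each $s(x^{k-d})$ is replaced by a feasible point $s^{k,d}$. Suppose these points are part of the history in Assumption~\ref{ass} and satisfy $\E\ip{\nabla f(x^{k-d})}{s^{k,d}-s(x^{k-d})}\le\eta_k\Delta/2$. Then both theorems hold with $\Lambda(\kappa)+\Delta$ in place of $\Lambda(\kappa)$. The oracle tolerance $\delta$ of~\cite{wang} corresponds to $\Delta=\delta n^2C_f^\tau/\tau^2$.
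\end{remark}

\subsection{Effect of mini-batching}\label{sec:batch}
The constant $C_f^\tau$ lets the worst direction depend on the sampled set. In the algorithm, however, the direction is determined before the set is drawn. The next result exploits this order.

\begin{theorem}[Curvature of a random mini-batch]\label{thm:batch}
Fix $x,s\in\cM$ and $\gamma\in[0,1]$, and let $S$ be a uniform $\tau$-subset of $[n]$. Then
\[
\E\,D_f\big(x+\gamma(s-x)_{[S]},\,x\big)\le\frac12\Big(\frac{\gamma\tau}{n}\Big)^2\Gamma_\tau .
\]
\end{theorem}

\begin{example}[\textbf{A quadratic of structural SVM type}]\label{ex:svm}
Let $\tau_0=\lfloor\sqrt n\rfloor$, and index a standard basis $(e_U)$ by the $\tau_0$-subsets $U$ of $[n]$. Let $\cM_i=\conv(\{0\}\cup\{e_U:U\ni i\})$, and let $f(x)$ be $\frac12\|\sum_ix_{(i)}\|_2^2$ plus any linear function.

Let $|S|=\tau\le\tau_0$ and choose $U\supseteq S$. Moving all blocks of $S$ from $0$ to $e_U$ shows that $C_f^{(S)}\ge\tau^2$. Hence $n^2C_f^\tau/\tau^2\ge n^2$, and the leading term of~\eqref{eq:old} shows no speedup beyond a constant.

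On the other hand, $\Cp\le2n$. The vector $\sum_ix_{(i)}$ is nonnegative, with $\ell_1$ norm at most $n$ and $\ell_\infty$ norm at most $\tau_0$, so $C_f\le2n\tau_0$. Thus $\Gamma_\tau\le4n^2/\tau$, and our bound has linear speedup for all $\tau\le\sqrt n$.
\end{example}

\begin{example}[\textbf{Group fused lasso}]
In the dual problem, the $n$ blocks are Euclidean balls of radius $\lambda$. The Hessian is the tridiagonal matrix with entries $(-1,2,-1)$, tensored with the identity, and its norm is at most $4$. So $\Cp=8n\lambda^2$ and $C_f\le16n\lambda^2$. The leading term of our bound is $O(n\lambda^2(n+\tau\kappa)/N)$. Answers that are a whole pass over the data out of date ($\tau\kappa=n$) cost only a constant factor.
\end{example}

\subsection{Effect of delayed updates}\label{sec:delay}
We measure a change of gradient by its \textbf{oscillation} over the feasible set,
\[
\osc(w)=\max_{s,s'\in\cM}\ip{w}{s-s'} .
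\]
This quantity is affine invariant. It bounds the error of an answer computed at $\tilde x$ and used at $x$, because optimality of $s(\tilde x)$ gives
\begin{equation}\label{eq:stale}
\ip{\nabla f(x)}{s(\tilde x)-s(x)}\le\ip{\nabla f(x)-\nabla f(\tilde x)}{s(\tilde x)-s(x)}\le\osc\big(\nabla f(x)-\nabla f(\tilde x)\big).
\end{equation}
Our main technical estimate shows that random block steps move the gradient slowly, whatever their targets are.

\begin{theorem}[Stability of the gradient]\label{thm:stable}
Let $(\cF_j)$ be a filtration and let $s^j\in\cM$ be $\cF_j$-measurable. Let $S_j$ be a uniform $\tau$-subset that is $\cF_{j+1}$-measurable and independent of $\cF_j$. Starting from a fixed $x^0\in\cM$, let $x^{j+1}=x^j+\gamma_j(s^j-x^j)_{[S_j]}$, with deterministic steps $0\le\gamma_j\le1/(4\ln(en))$. Put $\eta_j=\gamma_j\tau/n$. Then for all $q\le k$,
\[
\E\osc\big(\nabla f(x^k)-\nabla f(x^q)\big)\le75\rho\,C_f+\sqrt{128\,VC_f},
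\qquad \rho=\sum_{j=q}^{k-1}\eta_j,\quad V=\Gamma_\tau\sum_{j=q}^{k-1}\eta_j^2 .
\]
\end{theorem}

The first term accounts for the mean motion of the iterates, and the second for the sampling noise. The analysis of~\cite{wang} bounds the error of each block separately, and so charges every block for the worst possible change of gradient. Inequality~\eqref{eq:stale} charges all blocks together for a single change.

As an illustration, take a block-diagonal quadratic with identical blocks. This is the case in which~\cite{wang} compute the slowdowns $O(\kappa\sqrt\tau)$ and $\tilde O(\sqrt{\kappa\tau})$. Here $C_f=\Cp$ and $\Gamma_\tau=n\Cp/\tau$, so our slowdown is
\[
\Lambda(\kappa)/\Lambda(0)=\big(1+13\sqrt{\kappa\tau/n}\big)^2 .
\]

\textbf{Delays that depend on the blocks:}
Assumption~\ref{ass} fails when some oracles are slower than others. Suppose instead that there are $T$ workers, and that an adversary who sees everything decides which worker answers next. We then let the server draw $S_k$ itself. Whenever a worker is free, the server gives it $x^k$ and an unanswered block of $S_k$ that has been issued least often in this iteration. Duplicate answers and answers from earlier iterations are ignored. This is the balancing rule used for the Write-All problem~\cite{ks}. No worker ever waits.

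\begin{corollary}[Adversarial delays]\label{cor:adv}
Let $\tau=\lceil T\ln(eT)\rceil\le n$ and $\beta=1$. After $N\ge2\tau$ answers, counting the ignored ones, this variant has computed $x^K$ for $K=\lfloor N/(2\tau)\rfloor$, and
\[
\E f(x^K)-f^*\le\frac{4(n\Cp+\tau C_f)}{N}+\frac{16n^2h_0}{N^2}.
\]
\end{corollary}

\section{Optimality}\label{sec:opt}
Fix $0<A\le B\le nA$. Let $\cP(A,B)$ be the class of problems~\eqref{eq:problem} with $n$ blocks of any dimension and a given starting point, such that
\[
\Cp\le A,\qquad C_f\le B,\qquad h_0\le B .
\]
This range of $A$ and $B$ is natural, since every convex quadratic has $\Cp\le C_f\le n\Cp$. The first inequality follows by giving the worst block directions independent random signs, and the second from Cauchy--Schwarz.

A \textbf{schedule} is a fixed sequence of integers $0\le u_t<t$, for $t=1,\dots,N$. Answers are numbered in order of arrival, and query $t$ is formed when only the first $u_t$ answers are known. An algorithm knows $f$, $x^0$ and the schedule, but it accesses the sets $\cM_i$ only through their oracles. Query $t$ consists of a block and an arbitrary linear objective, chosen as a measurable function of a random seed and the first $u_t$ answers. The answer is a minimizer of that objective over that block. The output $\hat x$ is any measurable function of the seed and all the answers.

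Define the \textbf{critical batch size} $b$ by
\begin{equation}\label{eq:b}
\ell=\lceil B/A\rceil,\qquad b=\lfloor n/\ell\rfloor,\qquad\text{so that}\quad \frac{nA}{4B}\le b\le\frac{nA}{B}.
\end{equation}
We cut the schedule into \textbf{phases}, starting from $t_0=0$. Call answer $t$ \emph{fresh} for phase $k$ if $u_t\ge t_k$, and let $t_{k+1}$ be the index of the $b$-th such answer. Phase $k$ consists of the indices in $(t_k,t_{k+1}]$. Let $R$ be the number of completed phases. This one number determines the minimax error.

\begin{theorem}[Minimax error on every schedule]\label{thm:minimax}
Fix any schedule.
\begin{enumerate}
\item[(i)] For every randomized algorithm there is a problem in $\cP(A,B)$, with a quadratic objective and exact oracles, on which the following holds with probability at least $0.9$: either $\hat x\notin\cM$, or
\[
f(\hat x)-f^*\ge\frac{B}{1024(R+1)} .
\]
\item[(ii)] There is a block-coordinate FW method, with parameters depending only on $n$ and $b$, whose output is always feasible. If $R\ge4\frac nb\ln\frac{en}{b}$, then on every problem in $\cP(A,B)$ it satisfies
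\[
\E f(\hat x)-f^*\le\frac{44B}{R}.
\]
\end{enumerate}
\end{theorem}

The method in (ii) queries uniformly random blocks and makes one update per phase, using the $b$ fresh answers.

Running $K$ iterations with mini-batch size $\tau$ and constant integer delay $\kappa$ corresponds to the schedule $u_t=\tau\max\{k-\kappa,0\}$ for $\tau k<t\le\tau(k+1)$ and $0\le k<K$.

\begin{corollary}[Theorem~\ref{thm:primal} is tight]\label{cor:tight}
On this schedule, if $K\ge\max\{b/\tau,\kappa+1\}$, every algorithm with feasible output has worst-case expected error
\[
\Omega\Big(\frac{nA+\tau(1+\kappa)B}{\tau K}\Big)
\]
over $\cP(A,B)$, with an absolute implied constant.
\end{corollary}

Theorem~\ref{thm:primal} matches this bound once its initialization term is dominated, which is always the case for $K\ge k_0^2$. The choice $\tau=1$, $\kappa=T-1$ describes $T$ workers answering in rotation. Hence the leading term of Corollary~\ref{cor:adv} is optimal up to the logarithm that multiplies $TC_f$.

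\section{Conclusion}
Mini-batches and delays enter the worst-case rate of block-coordinate Frank-Wolfe through the single quantity $\tau(1+\kappa)$. Speedup is linear until this quantity reaches the order of $n\Cp/C_f$. Past that point, no method based on block linear oracles gains more than a constant factor in the worst case. Our hard instances have dimension polynomial in $n$ and $N$, so better rates remain possible in low dimension or for structured sets. We have not optimized the numerical constants. We do not know whether the logarithm in the shift $\beta$, or the one in Corollary~\ref{cor:adv}, is necessary.

\appendix
\section{Convergence analysis}
We first derive Theorems~\ref{thm:primal} and~\ref{thm:gap} from Theorems~\ref{thm:batch} and~\ref{thm:stable}. This part follows the usual descent argument~\cite{bcfw,zhang}, and it treats delay as an oracle error, as in~\cite{wang}. We then prove the two estimates, which do not depend on this part.

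\subsection{Primal convergence}
\begin{lemma}[Descent]\label{lem:descent}
In the setting of Theorem~\ref{thm:primal},
\[
h_{k+1}\le h_k-\eta_kg_k+\tfrac12\eta_k^2\Lambda(\kappa_k).
\]
\end{lemma}
\begin{proof}
Let $\cF_k$ be generated by the history before iteration $k$ and the delays of iteration $k$. Then $x^k$ and $s^k$ are $\cF_k$-measurable, and $S_k$ is independent of $\cF_k$. Theorem~\ref{thm:batch}, applied conditionally on $\cF_k$, gives
\[
h_{k+1}\le h_k+\eta_k\,\E\ip{\nabla f(x^k)}{s^k-x^k}+\tfrac12\eta_k^2\Gamma_\tau .
\]
Without delays, $s^k=s(x^k)$ and the proof is complete.

In general, let $p_d=\P(\varkappa_{k,1}=d)$. By Assumption~\ref{ass}, the conditional mean of $s^k$ given the history before iteration $k$ is $\sum_dp_d\,s(x^{k-d})$. So~\eqref{eq:stale} yields
\begin{equation}\label{eq:linear}
\E\ip{\nabla f(x^k)}{s^k-x^k}\le-g_k+\sum_{d=0}^kp_dE_d,\qquad E_d:=\E\osc\big(\nabla f(x^k)-\nabla f(x^{k-d})\big).
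\end{equation}
We claim that
\[
E_d\le\eta_k\big(80\,dC_f+12\sqrt{d\,\Gamma_\tau C_f}\big).
\]
If $d\eta_k\ge1/80$, this holds because $E_d\le C_f$ by Lemma~\ref{lem:coco} below. Otherwise $d<(k+k_0)/160$, so $\eta_j\le\frac{160}{159}\eta_k$ for all $j\ge k-d$. The claim then follows from Theorem~\ref{thm:stable}, since $75\cdot\frac{160}{159}<80$ and $\sqrt{128}\cdot\frac{160}{159}<12$.

By Jensen's inequality, $\sum_dp_d\sqrt d\le\sqrt{\kappa_k}$. The total coefficient of $\eta_k^2/2$ is therefore at most
\[
\Gamma_\tau+24\sqrt{\kappa_k\Gamma_\tau C_f}+160\kappa_kC_f\le\Lambda(\kappa_k).\qedhere
\]
\end{proof}

In the setting of Remark~\ref{rem:approx}, the oracle error is added to the right side of~\eqref{eq:stale}. This adds $\eta_k\Delta/2$ to~\eqref{eq:linear}. Nothing else changes, because Theorem~\ref{thm:stable} allows arbitrary targets.

\begin{lemma}[Recursion]\label{lem:rec}
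Let $k_0\ge2$, $K\ge1$ and $\eta_k=2/(k+k_0)$. Suppose that nonnegative numbers $h_k,\Lambda_k$ satisfy $h_{k+1}\le(1-\eta_k)h_k+\frac12\eta_k^2\Lambda_k$ and $\sum_{k<K}\Lambda_k\le K\bar\Lambda$. Then
\[
h_K\le\frac{2\bar\Lambda}{K+k_0}+\Big(\frac{k_0}{K+k_0}\Big)^2h_0 .
\]
\end{lemma}
\begin{proof}
Let $W_k=(k+k_0-1)(k+k_0-2)$, so that $W_{k+1}(1-\eta_k)=W_k$. For $k<K$,
\[
W_{k+1}h_{k+1}\le W_kh_k+2\,\frac{k+k_0-1}{k+k_0}\,\Lambda_k\le W_kh_k+2\,\frac{K+k_0-2}{K+k_0-1}\,\Lambda_k .
\]
Summing and dividing by $W_K$ gives
\[
h_K\le\frac{W_0}{W_K}h_0+\frac{2K\bar\Lambda}{(K+k_0-1)^2}.
\]
Finally, $W_0/W_K\le k_0^2/(K+k_0)^2$, and $K(K+k_0)\le(K+k_0-1)^2$ because $k_0\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:primal}}]
The function $\Lambda$ is concave, so $\sum_{k<K}\Lambda(\kappa_k)\le K\Lambda(\kappa)$. Use $g_k\ge h_k$ in Lemma~\ref{lem:descent} and apply Lemma~\ref{lem:rec}.
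\end{proof}

\subsection{Convergence of the duality gap}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
Summing Lemma~\ref{lem:descent} over $K\le k<2K$ and using $h_{2K}\ge0$ gives
\[
\sum_{k=K}^{2K-1}\eta_kg_k\le h_K+\frac{2K\Lambda(\kappa)}{(K+k_0)^2}\le h_K+\frac{2\Lambda(\kappa)}{K+k_0}.
\]
Since $K\ge k_0$, the weights $\eta_k$ on the left sum to at least $2/3$. Now bound $h_K$ by Theorem~\ref{thm:primal}.
\end{proof}

\subsection{Curvature of a random mini-batch}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:batch}}]
The bound $\gamma^2C_f^\tau/2$ holds by definition, and it settles the case $\tau=n$. It remains to prove the second bound in $\Gamma_\tau$ for $\tau<n$.

Put $\xi=s-x$. Draw the elements $i_1,\dots,i_\tau$ of $S$ one at a time without replacement, and let $I_j=\{i_1,\dots,i_j\}$. With $q_j=(\tau-j)/(n-j)\in[0,1)$, define the feasible points
\begin{align*}
Y_j&=x+\gamma\xi_{[I_j]}+\gamma q_j\,\xi_{[I_j^c]} &&(0\le j\le\tau),\\
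X_j&=x+\gamma\xi_{[I_j]}+\gamma q_{j+1}\,\xi_{[I_j^c]} &&(0\le j<\tau).
\end{align*}
Thus $Y_0=x+(\gamma\tau/n)\xi$ is a full FW step, and $Y_\tau=x+\gamma\xi_{[S]}$. Moreover,
\[
Y_{j+1}=X_j+\gamma(1-q_{j+1})\xi_{[\{i_{j+1}\}]}=X_j+\gamma'(s-X_j)_{[\{i_{j+1}\}]},
\qquad\gamma'=\frac{\gamma(1-q_{j+1})}{1-\gamma q_{j+1}}\le\gamma .
\]
Since $q_{j+1}+(1-q_{j+1})/(n-j)=q_j$, we have $\E[Y_{j+1}\mid I_j]=Y_j$. Using the curvature of the single block $i_{j+1}$, and then convexity, we get
\begin{align*}
\E[f(Y_{j+1})\mid I_j]&\le f(X_j)+\ip{\nabla f(X_j)}{Y_j-X_j}+\tfrac{\gamma^2}{2}\,\E\big[C_f^{(\{i_{j+1}\})}\mid I_j\big]\\
&\le f(Y_j)+\tfrac{\gamma^2}{2}\,\E\big[C_f^{(\{i_{j+1}\})}\mid I_j\big].
\end{align*}
Each $i_{j+1}$ is marginally uniform, so $\E f(Y_\tau)\le f(Y_0)+\frac{\gamma^2\tau}{2n}\Cp$. As $\E Y_\tau=Y_0$, it follows that
\[
\E D_f(Y_\tau,x)\le D_f(Y_0,x)+\frac{\gamma^2\tau}{2n}\Cp\le\frac12\Big(\frac{\gamma\tau}{n}\Big)^2\Big(C_f+\frac n\tau\Cp\Big).\qedhere
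\]
\end{proof}

\subsection{Stability of the gradient}
The usual way to bound a change of gradient by $D_f(y,x)$ evaluates $f$ outside $\cM$, where we have no curvature bound. The following symmetric inequality needs only feasible points.

\begin{lemma}\label{lem:coco}
Let $x,y\in\cM$ and $w=\nabla f(y)-\nabla f(x)$. Then
\[
\osc(w)\le C_f\qquad\text{and}\qquad\osc(w)^2\le4C_f\ip{w}{y-x}.
\]
\end{lemma}
\begin{proof}
The function $\phi=D_f(\cdot,x)$ is convex and nonnegative on $\cM$. It satisfies $\nabla\phi(y)=w$ and $D_\phi=D_f$. For $s,s'\in\cM$ and $t\in(0,1]$,
\begin{align*}
\tfrac{t^2}{2}C_f&\ge\phi(x+t(s-x))\ge\phi(y)+\ip{w}{x+t(s-x)-y},\\
0&\le\phi(y+t(s'-y))\le\phi(y)+t\ip{w}{s'-y}+\tfrac{t^2}{2}C_f .
\end{align*}
Eliminating $\phi(y)$ and maximizing over $s,s'$ gives
\[
t\osc(w)\le t^2C_f+(1-t)\ip{w}{y-x}.
\]
The choice $t=1$ proves the first claim. For the second, note that $\ip{w}{y-x}\ge0$ by convexity. So we may assume $\osc(w)>0$ and take $t=\osc(w)/(2C_f)\le1/2$.
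\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
The case $\rho=0$ is trivial, and the case $\rho\ge1/75$ follows from Lemma~\ref{lem:coco}. So let $0<\rho<1/75$, and put $\phi=D_f(\cdot,x^q)$.

We bound $\phi$ in terms of its gradient along the trajectory. We then bound the gradient in terms of $\phi$ along a dilated trajectory. Considering all dilations between $1$ and $2$ together closes the loop.

\emph{Step 1: dilated trajectories are feasible.}
For $q\le j\le k$, let $Z_{j,i}=\sum_{l=q}^{j-1}\gamma_l\mathbf 1\{i\in S_l\}$. The set $\cM_i-x^q_{(i)}$ is convex and contains $0$. Hence, by induction on $j$,
\begin{equation}\label{eq:cone}
(x^j-x^q)_{(i)}\in Z_{j,i}\,\big(\cM_i-x^q_{(i)}\big).
\end{equation}
(This observation also appears in~\cite{wang}.) Let $\sigma$ be the first $j\in\{q,\dots,k\}$ with $\max_iZ_{j,i}\ge1/4$, and let $\sigma=k$ if there is none. All steps are at most $1/4$, so $Z_{\sigma,i}\le1/2$ for every $i$. By~\eqref{eq:cone},
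\[
y^j_\lambda:=x^q+\lambda\big(x^{\min\{j,\sigma\}}-x^q\big)\in\cM\qquad\text{for all }\lambda\in[1,2].
\]
Define $G(\lambda)=\max_{q\le j\le k}\E\osc(\nabla\phi(y^j_\lambda))$. By Lemma~\ref{lem:coco}, $G(\lambda)\le C_f$.

\emph{Step 2: values from gradients.}
Let $q\le j<k$. On the event $\{j<\sigma\}$, which belongs to $\cF_j$, put $\hat s=y^j_\lambda+\frac12(s^j-x^j)$. Then
\[
\hat s-x^q=(\lambda-\tfrac12)(x^j-x^q)+\tfrac12(s^j-x^q).
\]
Since $\frac32\cdot\frac14+\frac12\le1$, inclusion~\eqref{eq:cone} gives $\hat s\in\cM$. Also,
\[
y^{j+1}_\lambda=y^j_\lambda+2\lambda\gamma_j(\hat s-y^j_\lambda)_{[S_j]},\qquad 2\lambda\gamma_j\le1 .
\]
Theorem~\ref{thm:batch} therefore applies conditionally on $\cF_j$, and it gives
\begin{align*}
\E[\phi(y^{j+1}_\lambda)\mid\cF_j]&\le\phi(y^j_\lambda)+\lambda\eta_j\ip{\nabla\phi(y^j_\lambda)}{s^j-x^j}+2\lambda^2\eta_j^2\Gamma_\tau\\
&\le\phi(y^j_\lambda)+2\eta_j\osc(\nabla\phi(y^j_\lambda))+8\eta_j^2\Gamma_\tau .
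\end{align*}
The last bound also holds on $\{j\ge\sigma\}$, where the trajectory does not move. Since $\phi(y^q_\lambda)=0$, summing gives
\begin{equation}\label{eq:values}
\E\phi(y^j_\lambda)\le2\rho\,G(\lambda)+8V\qquad(q\le j\le k).
\end{equation}

\emph{Step 3: gradients from values.}
For $\lambda\in[1,2)$, let $\varepsilon=2-\lambda$ and $\lambda'=\lambda+\varepsilon/2$. As $\phi$ is convex and nonnegative,
\[
\ip{\nabla\phi(y^j_\lambda)}{y^j_\lambda-x^q}=\frac{2\lambda}{\varepsilon}\ip{\nabla\phi(y^j_\lambda)}{y^j_{\lambda'}-y^j_\lambda}\le\frac4\varepsilon\,\phi(y^j_{\lambda'}).
\]
Lemma~\ref{lem:coco}, Jensen's inequality and~\eqref{eq:values} now give
\begin{equation}\label{eq:loop}
G(\lambda)^2\le\frac{16C_f}{\varepsilon}\big(2\rho\,G(\lambda')+8V\big).
\end{equation}

\emph{Step 4: absorption.}
We use a device familiar from elliptic regularity theory (compare~\cite{gg}). Let $P=\sup_{1\le\lambda<2}(2-\lambda)G(\lambda)$, which is finite. Then $G(\lambda')\le2P/\varepsilon$. Multiply~\eqref{eq:loop} by $\varepsilon^2$, use $\varepsilon\le1$, and take the supremum over $\lambda$. The result is $P^2\le64\rho C_fP+128VC_f$. Hence
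\[
G(1)\le P\le64\rho\,C_f+\sqrt{128\,VC_f}.
\]

\emph{Step 5: removing the stopping time.}
Let $a=\ln(en)$. The variable $4aZ_{k,i}$ is a sum of independent $[0,1]$-valued variables, with mean $\mu=4a\rho<a$. By the Chernoff bound, it is at least $a$ with probability at most $(e\mu/a)^a=(4e\rho)^{1+\ln n}$. This is at most $4e\rho/n$, because $4e\rho<1/e$. A union bound over $i$ gives $\P(\sigma<k)\le4e\rho\le11\rho$.

On $\{\sigma=k\}$ we have $x^k=y^k_1$. On $\{\sigma<k\}$ we use $\osc(\nabla\phi(x^k))\le C_f$. Thus $\E\osc(\nabla\phi(x^k))\le G(1)+11\rho C_f$, which proves the theorem.
\end{proof}

\section{Proofs of the optimality results}
\subsection{The lower bound}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}(i)}]
We form $b$ clusters of $\ell$ identical blocks. Each cluster hides a chain of vertices that can be discovered only in order, and a good solution must use many of these vertices.

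\emph{Step 1: the instance.} Set
\[
m=4(R+1),\quad L=32m,\quad r=\frac1{\sqrt L},\quad\omega=\frac1{2L^2},\quad\zeta=\frac{r\omega}{4},\quad J=\Big\lceil\frac{10(N+b)}{\zeta^2}\Big\rceil .
\]
For $c\in[b]$ and $j\in[L]$, draw $\pi(c,j)\in[J]$ uniformly, independently of each other and of the algorithm's seed. Let $v_{c,j}$ be the standard basis vector of $\R^{L\times J}$ at position $(j,\pi(c,j))$. For each $c$, these $L$ vectors are orthonormal. All norms below are Euclidean. With $\theta_j=1-j\omega\in(0,1)$, define
\[
Q_c^l=\conv\Big(\{(z,0):\|z\|\le r\}\cup\{(v_{c,j},\theta_j):j\le l\}\Big)\subset\R^{L\times J}\times\R .
\]
Each of the $\ell$ blocks of cluster $c$ has $\cM_i=Q_c^L$. The other $n-b\ell$ blocks equal $\{0\}$. Writing $\bar x_c\in Q_c^L$ for the average of the blocks of cluster $c$, let
\[
f(x)=\frac{B}{4b}\sum_{c=1}^bF(\bar x_c),\qquad F(z,y)=\tfrac12\|z\|^2+1-y,\qquad x^0=0 .
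\]
Neither $f$ nor $x^0$ depends on $\pi$. On $Q_c^L$ we have $\|z\|\le1$ and $F\ge0$. Therefore $C_f\le B$, $\Cp\le b\ell\cdot B/(b\ell^2)\le A$ and $h_0\le B/4$, so the problem belongs to $\cP(A,B)$. The clusters decouple, and averaging the $L$ hidden vertices shows that
\begin{equation}\label{eq:opt}
f^*=\frac B{4b}\sum_c\min_{Q_c^L}F,\qquad\min_{Q_c^L}F\le\frac1{2L}+L\omega=\frac1L .
\end{equation}
After a change of sign, a query asks to maximize $\ip wz+w_0y$. We let the oracle of $Q_c^l$ return the first maximizer in the list
\[
(rw/\|w\|,0),\ (v_{c,1},\theta_1),\ \dots,\ (v_{c,l},\theta_l),
\]
where the first entry is $(0,0)$ if $w=0$. This is an exact oracle.

\emph{Step 2: an idealized run.}
We run the algorithm against truncated oracles, keeping counters that start at $m_c(0)=0$. If query $t$ goes to a block of cluster $c$, we answer it with the oracle of $Q_c^l$, where
\[
l=\min\{L,\ m_c(u_t)+1\},
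\]
and we set $m_c(t)=\max\{m_c(t-1),l\}$. The other counters keep their values. A query to a trivial block returns $0$ and changes no counter.

Let $\cG_t$ be generated by the seed, the counters up to time $t$, and the revealed entries $\pi(c,j)$ with $j\le m_c(t)$. By induction, the first $t$ answers are $\cG_t$-measurable and query $t$ is $\cG_{u_t}$-measurable. In particular, $\cG_{t-1}$ determines which entry of $\pi$, if any, is revealed at step $t$. So, given $\cG_t$, the unrevealed entries are still independent and uniform.

It follows that for any $\cG_t$-measurable vector $w$ and cluster $c$,
\[
\E\Big[\sum_{j>m_c(t)}\ip{w}{v_{c,j}}^2\ \Big|\ \cG_t\Big]\le\frac{\|w\|^2}{J}.
\]
By Markov's inequality, the property
\begin{equation}\label{eq:blind}
|\ip{w}{v_{c,j}}|\le\zeta\|w\|\qquad\text{for all }j>m_c(t)
\end{equation}
fails with probability at most $1/(J\zeta^2)$. Apply this to the vector and cluster of each query $t$, at time $u_t$. Apply it also, at time $N$, to the $z$-part of each of the $b$ cluster averages of the output. By the choice of $J$, the event $\mathcal E$ that all these instances of~\eqref{eq:blind} hold has probability at least $0.9$.

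\emph{Step 3: on $\mathcal E$, the idealized run is the true run.}
Suppose that the two oracles disagree on query $t$ of the idealized run. Then the true oracle returns a vertex $j>l=m_c(u_t)+1$. By the tie-breaking rule, this vertex is strictly better than both the ball point and vertex $l$. Property~\eqref{eq:blind}, at time $u_t$, applies to both $v_{c,j}$ and $v_{c,l}$.

Comparison with the ball point gives $w_0\theta_j>(r-\zeta)\|w\|$, and hence $w_0>r\|w\|/2$. Comparison with vertex $l$ then gives
\[
w_0\,\omega\le w_0(\theta_l-\theta_j)<2\zeta\|w\|=\omega\,r\|w\|/2,
\]
a contradiction. By induction on $t$, the two runs have the same queries, answers and output on $\mathcal E$.

\emph{Step 4: each phase reveals at most $2b$ vertices.}
During phase $k$, consider
\[
\Phi(t)=\sum_c\max\{m_c(t),\ m_c(t_k)+1\},\qquad\text{so that}\quad\Phi(t_k)=b+\sum_cm_c(t_k).
\]
An answer that is not fresh has $l\le m_c(t_k)+1$, so it leaves $\Phi$ unchanged. A fresh answer raises $\Phi$ by at most one, and the phase contains at most $b$ of them. Hence $\sum_cm_c$ grows by at most $2b$ per phase. The same bound holds for the incomplete last phase. Thus
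\[
\sum_cm_c(N)\le2b(R+1)=bm/2,
\]
and at least $b/2$ clusters have $m_c(N)\le m$.

\emph{Step 5: these clusters are far from optimal.}
Assume that $\mathcal E$ holds and that the output is feasible. Let $(z,y)\in Q_c^L$ be its average over a cluster with $m_c(N)\le m$. Write $(z,y)$ as a convex combination of a ball point and the hidden vertices, with total weight $\mu$ on the latter. Then $\mu\ge y$, and
\[
\sum_{j=1}^L\ip{v_{c,j}}{z}\ge\mu-(1-\mu)r\sqrt L=2\mu-1\ge2y-1 .
\]
To bound the left side from above, use Cauchy--Schwarz for $j\le m$ and~\eqref{eq:blind} for $j>m$. Since $L\zeta\le1/8$, this gives
\[
2y-1\le(\sqrt m+L\zeta)\|z\|\le\sqrt{2m}\,\|z\| .
\]
If $y\ge3/4$, then $\|z\|^2\ge1/(8m)$. If $y<3/4$, then $F(z,y)\ge1/4$. In both cases $F(z,y)\ge1/(16m)$, which by~\eqref{eq:opt} exceeds $\min_{Q_c^L}F$ by at least $1/(32m)$. The other clusters contribute nonnegative errors, so
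\[
f(\hat x)-f^*\ge\frac B{4b}\cdot\frac b2\cdot\frac1{32m}=\frac{B}{1024(R+1)} .
\]
The conclusion of (i) thus holds with probability at least $0.9$ over $\pi$ and the seed together. Hence, for some fixed $\pi$, it holds with probability at least $0.9$ over the seed.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
Each completed phase contains at least $b$ answers, so $R\le\tau K/b$. If a phase ends in iteration $k$, no answer before iteration $k+\kappa+1$ is fresh for the next phase. So $R\le1+K/(\kappa+1)$. With $H=\max\{b/\tau,\kappa+1\}\le K$, these two bounds give $R+1\le3K/H$. By~\eqref{eq:b},
\[
BH\ge\max\Big\{\frac{nA}{4\tau},\ (1+\kappa)B\Big\}\ge\frac{nA+\tau(1+\kappa)B}{5\tau}.
\]
Now apply Theorem~\ref{thm:minimax}(i).
\end{proof}

\subsection{The upper bound on every schedule}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}(ii)}]
Each query uses an independent uniform block and the gradient at the server's current iterate. The iterate $x^k$ is formed when answer $t_k$ arrives. The $b$ fresh answers of phase $k$ are therefore the first $b$ answers computed at $x^k$, and the server can recognize them by a time stamp. Let $S$ be the set of their blocks, and put
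\[
x^{k+1}=x^k+\gamma\,(s(x^k)-x^k)_{[S]},
\]
with $\gamma\in[0,1]$ chosen below. The output is $x^R$.

The schedule is fixed, so $S$ is independent of $x^k$, and it is uniform given its size. We have $|S|\le b$ and $\E|S|=np$, where
\[
p=1-(1-1/n)^b\ge(1-e^{-1})\frac bn\ge\frac{b}{1.6\,n}.
\]
Apply Theorem~\ref{thm:batch} conditionally on $x^k$ and $|S|$. Using $\E|S|^2\le bnp$ and $nA/b\le4B$, we get
\[
h_{k+1}\le(1-\gamma p)h_k+\frac{\gamma^2}{2}\Big(pA+\frac{bp}{n}B\Big)\le(1-\gamma p)h_k+4(\gamma p)^2B .
\]
Take $\gamma=1$ in the first $R_1=\lceil p^{-1}\ln p^{-1}\rceil$ phases. Then
\[
h_{R_1}\le e^{-pR_1}B+4pB\le5pB .
\]
In phase $R_1+j$, take $\gamma=2/(pj+2)$. The hypothesis on $R$ gives $R\ge4$ and $R_1\le0.4R+1<R$. Lemma~\ref{lem:rec}, with $k_0=2/p$, $\bar\Lambda=8B$ and $K=R-R_1$, now yields
\[
h_R\le\frac{16B+5pk_0B}{R-R_1+k_0}\le\frac{26B}{0.6R}\le\frac{44B}{R}.\qedhere
\]
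\end{proof}

\section{Other technical results and discussion}
\subsection{Adversarial delays}
\begin{proof}[\textbf{Proof of Corollary~\ref{cor:adv}}]
Every block of $S_k$ is answered at $x^k$. The iterates are therefore those of Algorithm~\ref{alg} without delays, whatever the adversary does. It remains to count oracle calls.

All copies of an unanswered block that were issued in the current iteration are still held by workers. Suppose that a worker is assigned a task while $j$ blocks are unanswered. The other workers hold at most $T-1$ tasks, so the chosen block then has at most $1+\lfloor(T-1)/j\rfloor$ copies, including the new one.

The block that is answered when exactly $j$ blocks remain received all its copies while at least $j$ remained. So the number of tasks issued in one iteration is at most
\[
\sum_{j=1}^\tau\Big(1+\Big\lfloor\frac{T-1}{j}\Big\rfloor\Big)\le\tau+T\ln(eT)\le2\tau .
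\]
Once $N$ answers have been processed and their workers reassigned, more than $N$ tasks have been issued. Hence at least $K=\lfloor N/(2\tau)\rfloor$ iterations are complete. Apply Theorem~\ref{thm:primal} with $\kappa=0$, $k_0=2n/\tau$ and $K+k_0\ge N/(2\tau)$.
\end{proof}

\subsection{Comparison with the norm-based delay bound}\label{app:compare}
For a norm $\|\cdot\|$, let $D^\tau$ be the largest diameter of a product of $\tau$ blocks. For expected delay $\kappa$, Wang et al.~\cite{wang} take $\delta=4\kappa\tau L^1D^1D^\tau/C_f^\tau$. Their proof uses $L^1$ as a Lipschitz constant of each block gradient with respect to the whole vector, so that
\[
\ip{\nabla f(y)-\nabla f(x)}{z_{[\{i\}]}}\le L^1\,\|y-x\|\,\|z_{[\{i\}]}\| .
\]
Let $\xi=s-x$ with $x,s\in\cM$. Summing this inequality over $i$ and integrating along the segment gives $D_f(x+\gamma\xi,x)\le\frac{\gamma^2}{2}nL^1D^1\|\xi\|$. By the triangle inequality, $\|\xi\|\le\lceil n/\tau\rceil D^\tau\le2nD^\tau/\tau$. Therefore
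\[
\kappa C_f\le\frac{2\kappa n^2L^1D^1D^\tau}{\tau}=\frac\delta2\cdot\frac{n^2C_f^\tau}{\tau^2}.
\]
Together with $\Gamma_\tau\le n^2C_f^\tau/\tau^2$, this shows that $\Lambda(\kappa)=O\big((1+\delta)n^2C_f^\tau/\tau^2\big)$ for every choice of norm.

\end{document}
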